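# Convergence and failure of convergence in map seeking circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A map seeking circuit selects one transformation in each of several layers by letting weights compete. Gedeon and Arathorn stated that, for a generic correspondence array and small constant steps, an open and dense set of initial weights converges to zero or to a state with one positive weight per layer. We show that this statement is false and prove two replacements. For one fixed, large architecture and every constant step, we construct an open set of arrays, depending on the step, for which the conclusion fails on a whole neighbourhood of the standard initial condition. If the layers are instead updated in turn with arbitrary fixed positive steps, or simultaneously with square summable but not summable steps, a stronger conclusion holds. For every nonnegative array without ties between adjacent positive entries, the circuit terminates in finitely many iterations on an open set of full measure. For the original constant step rule and a fixed generic positive array, the volume of the failing initial conditions is bounded by a positive power of the step.

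**Key words:** Map seeking circuits, dynamical systems, piecewise smooth maps, volume preservation, finite termination.

## 1 Introduction

This paper concerns the long term behavior of the Map-Seeking Circuit (MSC) of Arathorn [1]. The algorithm searches for a composition of transformations, one from each layer, that carries an input pattern to a stored pattern. It assigns a weight to every transformation and repeatedly lowers the weights of those that match poorly. A run gives an answer if one weight survives in each layer, or if all weights vanish, which is read as the absence of a match.

Gedeon and Arathorn [7] formulated the circuit as a discrete dynamical system. Their main theorem asserts that generically one of these two outcomes occurs. Harker, Vogel and Gedeon [8] analyzed constrained optimization variants of the algorithm. The convergence theorem is quoted in later work [11], and we know of no subsequent strengthening or correction of it.

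We show that the answer depends on how the updates are scheduled. With simultaneous updates and a constant step, the circuit can converge robustly to an undecided state. Such examples exist for every step size, with arrays that depend on the step. If the products of steps taken simultaneously in different layers are summable, and the steps of each layer are not, this failure has probability zero for all arrays satisfying an explicit no-ties condition.

Our positive results use a volume argument that comes from game dynamics. Eshel and Akin [5] and Flokas et al. [6] used incompressibility to exclude stable mixed equilibria in continuous time. Bailey, Gidel and Piliouras [2] observed that alternating updates preserve volume. Cheung and Piliouras [4] studied the second order volume change caused by simultaneous updates. We adapt these ideas to a nonsmooth map that collapses onto the boundary of its domain.

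The counterexample rests on the fact that the stability of a piecewise linear system is not determined by its pieces, for which see Carmona et al. [3]. Li [12] recently used a contracting cycle of rescaled iterates to trap a subgradient method. In that example each step is comparable to the distance from the limit. In ours it is an arbitrarily small fraction of that distance.

## 2 Results

We follow the setting of [7]. There are $L\ge2$ layers, and layer $\ell$ contains linear maps $T^{(\ell)}_i$, $1\le i\le n_\ell$. An input $I$ and a target $M$ define the *correspondence array*
$$c(i_1,\dots,i_L)=\langle T^{(L)}_{i_L}\circ\dots\circ T^{(1)}_{i_1}(I),M\rangle ,$$
which we assume to be nonnegative. Every array arises in this way. Indeed, take an orthonormal basis indexed by words, let $I$ be the empty word, let $T_i^{(\ell)}$ append the letter $i$ to words of length $\ell-1$, and let $M$ have coordinates $c$.

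Write $|x^{(\ell)}|=\sum_i x_i^{(\ell)}$. The weights range over
$$\Delta=\{x=(x^{(1)},\dots,x^{(L)}) : x^{(\ell)}\in\mathbb R^{n_\ell},\ x^{(\ell)}\ge0,\ |x^{(\ell)}|\le n_\ell\}.$$
Define
$$f(x)=\sum c(i_1,\dots,i_L)\,x^{(1)}_{i_1}\cdots x^{(L)}_{i_L},$$
$$g_i^{(\ell)}=\frac{\partial f}{\partial x_i^{(\ell)}},\qquad K^{(\ell)}=\max_i g_i^{(\ell)},\qquad h_i^{(\ell)}=1-\frac{g_i^{(\ell)}}{K^{(\ell)}}. \tag{1}$$
Given a threshold $\epsilon>0$ and steps $\kappa^{(\ell)}(t)\ge0$, the circuit is
$$x_i^{(\ell)}(t+1)=\begin{cases}\max\big(0,\ x_i^{(\ell)}(t)-\kappa^{(\ell)}(t)\,h_i^{(\ell)}(x(t))\big)&\text{if }K^{(\ell)}(x(t))\ge\epsilon,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
The standard initial condition is a small random perturbation of the vector $\mathbf 1$ of all ones. The circuit has *constant step* $\kappa$ if $\kappa^{(\ell)}(t)=\kappa$ for all $\ell$ and $t$.

The definition in [7] takes the maximum in (1) over all indices. The proofs there take it only over indices of positive weight, with zero weights staying zero. Our results hold under both conventions unless we say otherwise.

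A state is *pure* if it has exactly one positive weight in each layer. Let $c_{\min}$ and $c_{\max}$ be the smallest nonzero entry and the largest entry of $c$. Theorem 2.1 of [7] is the following assertion.

> **(GA)** For time independent steps $\kappa^{(\ell)}\le(c_{\min}/c_{\max})^2$ and an open and dense set of arrays, the orbits of an open and dense subset of $\Delta$ converge to $\mathbf 0$ or to a pure state.

For a product $\Omega=\omega^{(1)}\times\dots\times\omega^{(L)}$ of nonempty index sets, the *face* $\Delta_\Omega$ consists of the states whose positive weights in layer $\ell$ are exactly those in $\omega^{(\ell)}$. We write $\mathbb R_\Omega$ for the coordinate space spanned by this face, and $\operatorname{vol}$ for Lebesgue measure on it. The largest face is open and dense in $\Delta$.

A state is *resolved* if one of its layers is zero, or if it lies in a face $\Delta_\Omega$ with $c$ constant on $\Omega$. In the second case all surviving compositions match equally well. An orbit *terminates* if it reaches $\mathbf 0$ or a pure state in finitely many iterations and stays there. An array is *tie-free* if any two positive entries whose multi-indices differ in exactly one place are distinct.

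**Theorem 2.1** *Let $c\ge0$ be any array and let $\epsilon>0$. Assume that*
$$\sum_t\kappa^{(\ell)}(t)=\infty\ \text{ for every }\ell,\qquad \sum_t\sum_{\ell\ne s}\kappa^{(\ell)}(t)\,\kappa^{(s)}(t)<\infty. \tag{3}$$
*Then every face contains a relatively open set of full measure whose orbits become resolved in finite time. If $c$ is tie-free, these orbits terminate. If moreover the maximum in (1) is over all indices, then the entry of $c$ selected by a pure final state is strictly larger than every entry obtained by changing one index.*

Condition (3) holds when the layers are updated cyclically, one at a time, with arbitrary fixed positive steps. It also holds for simultaneous updates with steps $\kappa_0(t+1)^{-a}$, where $\kappa_0>0$ and $1/2<a\le1$. For these schedules the theorem improves on (GA) in four ways: there is no bound on the steps, the condition on the array is explicit, the good set has full measure, and the limit is reached in finite time.

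Condition (3) excludes constant steps. For those we have the following estimate.

**Theorem 2.2** *There is an open set of full measure of positive arrays, all tie-free, with the following property. For each such array and each $\epsilon>0$ there is a constant $A$ such that, for every face with $d=\sum_\ell(\#\omega^{(\ell)}-1)\ge1$, every constant step $\kappa\in(0,1]$ and every integer $1\le t\le\kappa^{-2}$,*
$$\operatorname{vol}\{x(0)\in\Delta_\Omega: x(t)\text{ is not resolved}\}\le A\,(\kappa t)^{-2/(d+1)} .$$
*In particular, the initial conditions in $\Delta_\Omega$ whose orbits do not terminate have volume at most $2A\kappa^{2/(d+1)}$.*

The last bound cannot be replaced by zero, and the second condition in (3) cannot be dropped.

**Theorem 2.3** *There are an integer $L$ and sizes $n_1,\dots,n_L\in\{2,3\}$ with the following property. For all $\kappa,\epsilon,\delta>0$ there exist a nonempty open set $\mathcal U$ of positive arrays with $c_{\max}/c_{\min}<1+\delta$ and a neighbourhood $\mathcal V$ of $\mathbf 1$ in $\Delta$ such that, for every $c\in\mathcal U$ and $x(0)\in\mathcal V$, the circuit with constant step $\kappa$ converges to a fixed point that has three positive weights in each of 380 layers.*

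For $\kappa<1$ and small $\delta$, these arrays satisfy $\kappa\le(c_{\min}/c_{\max})^2$. Hence (GA) is false.

The gap in its proof is in Lemma 3.10 of [7]. At an internal fixed point several indices attain the maximum in (1), so the map has several smooth branches. That proof passes to a subsequence of times on which the branch is constant and uses an expanding eigenvalue of this branch. An orbit can, however, switch branches forever, and the composition of the branches it visits can contract.

## 3 Proof of the main results

Section 3.1 describes resolved states and estimates the change of volume in one iteration. Section 3.2 proves Theorems 2.1 and 2.2. Sections 3.3–3.6 construct the counterexample and do not depend on the first two.

### 3.1 Resolved states and volume

As noted in [7], weights never increase. Therefore every orbit converges, supports only shrink, and a resolved orbit stays resolved.

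**Lemma 3.1** *Suppose that $c$ is tie-free and $\sum_t\kappa^{(\ell)}(t)=\infty$ for all $\ell$. Then every orbit that becomes resolved terminates, and the last assertion of Theorem 2.1 holds for it.*

*Proof.* If one layer is zero, then $K^{(s)}=0$ in all other layers, and the next state is $\mathbf 0$. If $c=0$ on the support, then either the threshold test fails or $h_i^{(\ell)}=1$ for all positive weights. So the orbit reaches $\mathbf 0$.

If $c$ is a positive constant on the support, the state is pure, say with indices $i_1,\dots,i_L$. Then $h^{(\ell)}_{i_\ell}$ does not depend on the values of the positive weights. If it is positive for some $\ell$, or if the threshold test fails, the orbit reaches $\mathbf 0$. Otherwise the state is fixed. When the maximum is over all indices, $h^{(\ell)}_{i_\ell}=0$ says that changing $i_\ell$ cannot increase $c$. The inequality is strict because $c$ is tie-free. □

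Fix a face and a vector of steps, and put $\sigma=\sum_{\ell\ne s}\kappa^{(\ell)}\kappa^{(s)}$. Let $D_\Omega$ be the part of $\Delta_\Omega$ where all $K^{(\ell)}\ge\epsilon$. On $D_\Omega$ the map (2) is the positive part of
$$\Phi:D_\Omega\to\mathbb R_\Omega,\qquad \Phi(x)=x-\boldsymbol\kappa\, h(x),$$
where $\boldsymbol\kappa$ is the diagonal matrix of steps and $h$ is restricted to the coordinates of the face. Points of $\Delta_\Omega\setminus D_\Omega$ are mapped to states with a zero layer.

**Lemma 3.2**

1. *For arbitrary steps, the preimage under $\Phi$ of a null set is null.*
2. *There is $\Lambda=\Lambda(c,\epsilon)$ such that, if $\Lambda\sigma\le1/4$, then $\operatorname{vol}\Phi^{-1}(X)\le e^{\Lambda\sigma}\operatorname{vol}X$ for all Borel sets $X\subset\mathbb R_\Omega$.*

*Proof.* Divide $D_\Omega$ into finitely many pieces according to the maximizing indices. On each piece $h$ agrees with a rational map that is homogeneous of degree zero. The Jacobian determinant of the corresponding rational map $\Phi$, evaluated at $\lambda x$, tends to 1 as $\lambda\to\infty$. It is therefore a nonzero rational function, and the map is a local diffeomorphism outside a null set. This proves the first part.

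For the second part, replace $K^{(\ell)}$ by $\max(K^{(\ell)},\epsilon)$. This extends $h$ to a Lipschitz map on $\Delta_\Omega$. Let $\Lambda_0$ be a Lipschitz constant valid for all faces, and set $\Lambda=\Lambda_0^2\sum_\ell n_\ell$. The essential point is that $h^{(\ell)}$ does not depend on $x^{(\ell)}$.

Suppose $\Phi(x)=\Phi(y)$. Then $x$ and $y$ agree in the layers with zero step. Write $\|x^{(\ell)}-y^{(\ell)}\|=\sqrt{\kappa^{(\ell)}}\,a_\ell$, with $a_\ell=0$ in those layers. We get
$$a_\ell\le\Lambda_0\sum_{s\ne\ell}\sqrt{\kappa^{(\ell)}\kappa^{(s)}}\,a_s .$$
Thus $\|a\|\le\Lambda_0\sqrt\sigma\,\|a\|\le\|a\|/2$, and $\Phi$ is injective.

Almost everywhere $\det D\Phi=\det(I-W)$, where $W=\boldsymbol\kappa^{1/2}\,Dh\,\boldsymbol\kappa^{1/2}$. The diagonal blocks of $W$ vanish. Hence $\operatorname{tr}W=0$, and its Frobenius norm satisfies $\|W\|_F^2\le\Lambda\sigma\le1/4$. Consequently
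$$|\log\det(I-W)|\le\sum_{j\ge2}\|W\|_F^j/j\le\Lambda\sigma .$$
The change of variables formula for injective Lipschitz maps completes the proof. □

### 3.2 Proof of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* If $X$ is null in a subface $\Delta_{\Omega'}$, then the cylinder over $X$ is null in $\mathbb R_\Omega$. Lemma 3.2(1) and induction therefore give the following fact.

$(*)$ For each $t$ and each null subset $X$ of a face, the initial conditions with $x(t)\in X$ form a null subset of every face.

Suppose $c$ is not constant on $\Omega$. Then two multi-indices in $\Omega$ that differ in one place carry different values. So there are $\ell$ and $i,j\in\omega^{(\ell)}$ for which $\psi=g^{(\ell)}_i-g^{(\ell)}_j$ is a nonzero polynomial on $\mathbb R_\Omega$.

Take any $t_0$ with $\Lambda\sum_{t\ge t_0}\sigma(t)\le1/4$. Let $Y$ be the set of points $x(t_0)\in\Delta_\Omega$ whose orbits stay in $\Delta_\Omega$ forever. On such an orbit
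$$\sum_{t\ge t_0}\kappa^{(\ell)}(t)\,\big(h_i^{(\ell)}+h_j^{(\ell)}\big)(x(t))\le n_\ell .$$
Since $|\psi|\le K^{(\ell)}(h_i^{(\ell)}+h_j^{(\ell)})$, condition (3) gives $\liminf|\psi(x(t))|=0$. The orbit converges, so $\psi(x(t))\to0$. By Fatou's lemma and Lemma 3.2(2), for every $\eta>0$,
$$\operatorname{vol}Y\le\liminf_{t\to\infty}\operatorname{vol}\{x(t_0)\in Y:|\psi(x(t))|\le\eta\}\le e^{1/4}\operatorname{vol}\{x\in\Delta_\Omega:|\psi(x)|\le\eta\}.$$
Letting $\eta\to0$ shows that $Y$ is null. An orbit that is never resolved lies in such a set $Y$ at time $t_0$, for some $\Omega$ and some large $t_0$. By $(*)$, almost every orbit is resolved in finite time.

It remains to find an open set. Call a point of a face *exceptional* if some $K^{(\ell)}$ equals $\epsilon$ there, or if it lies in $D_\Omega$ and some coordinate of $\Phi$ vanishes there. These points form a null set, by the homogeneity of $K^{(\ell)}$ and by Lemma 3.2(1). By $(*)$, almost every orbit avoids them.

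A nonexceptional point has a neighbourhood in its face that is mapped either continuously into a single face, or into the states with a zero layer. Hence the initial conditions whose orbits become resolved without first meeting an exceptional point form a relatively open set of full measure. Lemma 3.1 gives the remaining assertions. □

*Proof of Theorem 2.2.* For each face choose indices $i_\ell\in\omega^{(\ell)}$. Let $F_\Omega:\mathbb R_\Omega\to\mathbb R^d$ have the components $g_i^{(\ell)}-g_{i_\ell}^{(\ell)}$, where $i\in\omega^{(\ell)}\setminus\{i_\ell\}$. Restrict $F_\Omega$ to the $d$-dimensional affine space where all $|x^{(\ell)}|=1$. Call $c$ *regular* if, for every $\Omega$ with $d\ge1$, this restriction has an invertible derivative at each nonnegative zero. This notion and its genericity follow Harsanyi [9].

Regularity is an open condition by compactness. Adding $\sum_\ell v^{(\ell)}_{j_\ell}$ to $c(j_1,\dots,j_L)$ translates the restricted map by the arbitrary vector $(v_i^{(\ell)}-v^{(\ell)}_{i_\ell})$. By the theorems of Sard and Fubini, almost every array is regular. The faces with $d=1$ show that regular arrays are tie-free.

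Fix a regular positive array. Below, $A$ denotes constants depending only on $c$ and $\epsilon$. On $D_\Omega$ we have $\epsilon\le c_{\max}\prod_{\ell\ne s}|x^{(\ell)}|$ for each $s$, so every $|x^{(\ell)}|$ is bounded away from zero. By homogeneity in each layer, $F_\Omega$ is a submersion at all its zeros in the compact set $\overline{D_\Omega}$. Let $|h|$ be the sum of the coordinates of $h$ on the face. Since $\|F_\Omega\|\le A|h|$, we obtain
$$\operatorname{vol}\{x\in D_\Omega:|h(x)|\le\eta\}\le A\eta^d\qquad(\eta>0). \tag{4}$$

Let $V_\Omega(t)$ be the volume to be estimated, and put $\tau=\kappa t\le1/\kappa$. The claim is trivial for bounded $\tau$, so we may assume that $\tau$ is large and hence $\kappa$ is small. By Lemma 3.2(2), taking preimages under at most $\kappa^{-2}$ iterates of $\Phi$ multiplies volume by at most $e^{\Lambda L^2}$.

Let $1\le j\le t/2$, and let $Y_j$ be the set of initial points whose orbits are still in $\Delta_\Omega$ at time $j$. On these orbits $\kappa\sum_{s<j}|h(x(s))|\le n:=\sum_\ell n_\ell$. Therefore $|h(x(s))|\le2n/(\kappa j)$ for at least half of the times $s<j$. Integrating over $Y_j$ and using (4) gives $\operatorname{vol}Y_j\le A(\kappa j)^{-d}$.

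Every other orbit that is unresolved at time $t$ passes from $\Delta_\Omega$ to a proper subface $\Delta_{\Omega'}$ in some iteration $s<j$. The surviving coordinates of $\Phi(x(s))$ then lie in a set of volume $V_{\Omega'}(t-j)$, and the other coordinates lie in $[-\kappa,0]$. Summing over $s$ gives
$$V_\Omega(t)\le A(\kappa j)^{-d}+A\,\kappa j\sum_{\Omega'\subsetneq\Omega}V_{\Omega'}(t-j). \tag{5}$$

For $d=1$ the sum vanishes, and we take $j=\lfloor t/2\rfloor$. For $d\ge2$, induction on $d$ bounds the sum by $A\tau^{-2/d}$. Choose $j$ with $\kappa j$ comparable to $\tau^{2/(d(d+1))}$. Both terms of (5) are then at most $A\tau^{-2/(d+1)}$. The final assertion follows from Lemma 3.1 with $t=\lfloor\kappa^{-2}\rfloor$. □

### 3.3 The outline of the construction

We first introduce a piecewise linear model. Write $u\in\mathbb R^{760}$ as 380 blocks $u_\ell=(q_\ell,r_\ell)$. Call $u$ *strict* if $q_\ell>0$ and $r_\ell\ne0$ for all $\ell$. Call a $760\times760$ matrix *admissible* if it is symmetric and its $2\times2$ diagonal blocks vanish. For admissible $H$ and a parameter $\theta$, consider
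$$u(t+1)=u(t)+H\varphi(u(t)),\qquad \varphi(u)_\ell=(q_\ell-\theta|r_\ell|,\ r_\ell). \tag{6}$$
Along a strict orbit $\varphi(u(t))=P_tu(t)$, where $P_t$ is block diagonal with blocks
$$\begin{pmatrix}1&-\theta\operatorname{sign}r_\ell(t)\\0&1\end{pmatrix}.$$
The *monodromy* over $T$ steps is $(I+HP_{T-1})\cdots(I+HP_0)$.

We will see that (6) describes a circuit with three weights per layer near an internal fixed point. The value $\theta=13/4$ corresponds to the weights $(1,\frac1{14},\frac1{14})$.

The construction has five steps.

1. Lemma 3.3 gives an attracting cycle for a small Euler step of a divergence free field in $\mathbb R^4$. The contraction comes from the inequality $(1+a)(1-a)<1$.
2. Lemma 3.4 embeds this cycle in (6), at the cost of many neutral directions.
3. Lemma 3.5 makes these directions contract.
4. Lemma 3.6 passes from (6) to the circuit.
5. Section 3.6 adds layers that steer the initial condition $\mathbf 1$ into the basin.

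### 3.4 A contracting orbit of the model

**Lemma 3.3** *For every $\delta>0$ there is a map of $\mathbb R^4$ of the form*
$$\Psi(w)=w+\sum_{j=1}^{38}v_j\,|b_j\cdot w+\beta_j|,$$
$$v_j\cdot b_j=0,\qquad \|v_j\|=\|b_j\|>0,\qquad \sum_j\|v_j\|^2<\delta,$$
*with a periodic orbit $w(t)$ of some period $T$, such that no $b_j\cdot w(t)+\beta_j$ vanishes and $D(\Psi^T)(w(0))$ has spectral radius less than 1.*

*Proof.* Let $T$ be large and odd, let $\alpha=2\pi/T$, and let $R$ be the rotation by $\alpha$. Since $T$ is odd, the numbers $\sin t\alpha$, $0\le t<T$, are distinct, and no $\cos t\alpha$ is zero. Let $3\eta$ be the smallest distance between two of these sines. Put $s_0=\sin((T-1)\alpha)$ and
$$\chi(s_0+s)=\frac{|s+2\eta|-|s+\eta|-|s-\eta|+|s-2\eta|}{2\eta}.$$
This equals 1 for $|s|\le\eta$ and 0 for $|s|\ge2\eta$.

Choose $\lambda<1$ close to 1 and set $\gamma=1-\lambda\cos\alpha$, so that $0<\gamma<\alpha^2/2$. Consider the map
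$$\begin{aligned}(w_1,w_2)&\mapsto\lambda R(w_1,w_2)+(1-\lambda^T)\,(\chi(w_2),0),\\ w_3&\mapsto(1+\gamma)w_3+2\alpha\,(|w_1+w_4|-|w_1|),\\ w_4&\mapsto(1+\gamma)w_4+2\alpha\,(|w_1+w_3|-|w_1|).\end{aligned}\tag{7}$$
For $\lambda$ close enough to 1, the points $w(t)=\lambda^t(\cos t\alpha,\sin t\alpha,0,0)$, $0\le t<T$, form a cycle that avoids all the corners. Indeed, $\chi(w_2)=1$ near the last point and $\chi(w_2)=0$ near the others.

The derivative of (7) along the cycle is block diagonal. Over one period the first block is $\lambda^TI$. The coordinates $w_3\pm w_4$ are multiplied by $\prod_t(1+\gamma\pm2\alpha\operatorname{sign}\cos t\alpha)$. The numbers of positive and negative cosines differ by one. So these two multipliers are positive, and their logarithms are at most
$$\gamma+2\alpha+\tfrac{T-1}2\,(2\gamma+\gamma^2-4\alpha^2)\le(2-3\pi)\alpha+O(\alpha^2)<0 .$$

It remains to write (7) in the required form near the cycle. The matrix $(\lambda R-I)\oplus\gamma I$ has trace zero and norm $O(\alpha)$. The $4\times4$ matrices of trace zero have a basis of 15 matrices $vb^\top$ with $v\cdot b=0$, namely $\mathbf e_i\mathbf e_j^\top$ for $i\ne j$ and $(\mathbf e_1+\mathbf e_j)(\mathbf e_1-\mathbf e_j)^\top$ for $j>1$. For large $\beta$ we have, near the cycle,
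$$b\cdot w=\tfrac12\big(|b\cdot w+\beta|-|b\cdot w-\beta|\big).$$
Thus the linear part accounts for 30 terms. The function $\chi$ accounts for four, and the last two lines of (7) for four more. All of them satisfy $v_j\cdot b_j=0$.

Taking $\lambda$ so close to 1 that $1-\lambda^T\le\alpha\eta$, we get $\sum_j\|v_j\|\|b_j\|=O(\alpha)$. Discard any zero terms and split another term to restore the count. Finally, rescale each term so that $\|v_j\|=\|b_j\|$. □

Let $J$ be the symmetric matrix that exchanges the two factors of $\mathbb R^8=\mathbb R^4\times\mathbb R^4$.

**Lemma 3.4** *Let $\theta=13/4$ and $\delta>0$. There is a $760\times8$ matrix $B$ of rank 8, with $2\times8$ blocks $B_\ell$ of rank 2, such that $H_0=BJB^\top$ is admissible and $\|H_0\|<\delta$. Moreover, (6) with $H=H_0$ has a strict periodic orbit whose monodromy, restricted to $E=\operatorname{range}B$, has spectral radius less than 1.*

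*Proof.* For a fixed vector $\bar u$ of offsets, $u=B\zeta+\bar u$ solves (6) whenever $\zeta\in\mathbb R^8$ evolves by
$$\zeta\mapsto\zeta+JB^\top\varphi(B\zeta+\bar u). \tag{8}$$
A block with rows $a^\top,b^\top$ and offsets $\bar q,\bar r$ contributes to (8) the term
$$J\,[\,a(q-\theta|r|)+br\,],\qquad q=a\cdot\zeta+\bar q,\quad r=b\cdot\zeta+\bar r. \tag{9}$$
We make (8) coincide with $\Psi\times\Psi$ near the cycle $(w(t),w(t))$ from Lemma 3.3. We use five blocks for each of the 76 terms of $\Psi\times\Psi$.

Consider the term with index $j$ in the first factor. The second factor is treated symmetrically. Put
$$a=(0,-v_j/\theta),\qquad b=(b_j,0).$$
These vectors are independent. The bilinear form $J$ vanishes on their span, because $v_j\cdot b_j=0$.

The first block has rows $(a,b)$, offset $\bar r=\beta_j$, and $\bar q$ so large that $q>0$ on the cycle. By (9) it contributes the desired term, plus $J(aa^\top+bb^\top)\zeta$, plus a constant in $J\operatorname{span}(a,b)$.

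The other four blocks cancel the unwanted part. With $\mu=1/\sqrt7$, their rows $(a_k',b_k')$ are
$$(a+\mu b,\ a-\mu b),\quad(-a+\mu b,\ -a-\mu b),\quad(\mu a-b,\ -\mu a-b),\quad(-\mu a-b,\ \mu a-b).$$
Choose their offsets so large that $q,r>0$ on the cycle. Their contributions are then affine near the cycle. The sum of the linear parts is $J$ times
$$\sum_k\big(a'_ka_k'^\top+b'_kb_k'^\top-\theta a'_kb_k'^\top\big)=\big[4(1+\mu^2)-2\theta(1-\mu^2)\big](aa^\top+bb^\top).$$
The bracket equals $32/7-39/7=-1$, so the linear terms cancel.

The vectors $a'_k$ span $\operatorname{span}(a,b)$ and satisfy $a_1'+a_2'+\mu(a_3'+a_4')=0$. Every vector of this plane is therefore a positive combination of them. By further increasing the four offsets $\bar q$ we cancel the constant term as well.

We have obtained a strict periodic orbit of (6). Each $B_\ell$ has rank 2 and satisfies $B_\ell JB_\ell^\top=0$. Also $\|H_0\|\le\|B\|^2=O(\sum_j\|v_j\|^2)$, which is as small as we wish.

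If $B$ had rank less than 8, then (8) would preserve a nonzero linear functional. The cycle would then have a multiplier 1, contrary to Lemma 3.3. Finally, $(I+H_0P_t)B=B(I+JB^\top P_tB)$. Hence the monodromy on $E$ is conjugate to that of $\Psi\times\Psi$. □

The next lemma uses a standard fact of perturbation theory [10, Ch. II, §2.3]. Let $M(\tau)$ be an analytic family of matrices, and let 1 be a semisimple eigenvalue of $M(0)$ with spectral projection $\Pi_0$. Suppose that $\Pi_0M'(0)$ has simple eigenvalues $\mu_j$ on the range of $\Pi_0$. Then the eigenvalue 1 splits into simple eigenvalues $1+\mu_j\tau+o(\tau)$, and their eigenvectors converge to the corresponding eigenvectors of $\Pi_0M'(0)$.

**Lemma 3.5** *For every $\delta>0$ there are $\theta$ with $|\theta-13/4|<\delta$, an invertible admissible $H$ with $\|H\|<\delta$, and a strict orbit of (6) with $u(T)=\rho\,u(0)$ for some $T\geq1$ and $0<\rho<1$. The number $\rho$ is a simple eigenvalue of the monodromy, and all other eigenvalues have smaller modulus.*

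*Proof.* Take $B$, $H_0$ and the orbit $u(t)$ from Lemma 3.4, with $\|H_0\|<\min(\delta,1)$. Keep $B$ and the signs in $P_t$ fixed, and let $\theta$ vary. Let $M_0$ be the resulting monodromy. Let $\Pi$ be the orthogonal projection onto $\mathcal N=E^\perp=\ker H_0$. Then $M_0E\subset E$ and $\Pi M_0=\Pi$.

Suppose 1 is not an eigenvalue of $M_0|_E$. Then each $\xi\in\mathcal N$ is the projection of a unique fixed vector $U_0\xi$ of $M_0$. Define
$$U_{t+1}=(I+H_0P_t)U_t,\qquad\Gamma=\sum_{t<T}P_tU_t .$$
Since $H_0\Gamma=U_T-U_0=0$, the operator $\Gamma$ maps $\mathcal N$ to itself. It depends rationally on $\theta$.

At $\theta=0$ we have $P_t=I$ and $M_0=(I+H_0)^T$. The eigenvalues of $H_0|_E$ are nonzero and lie in $(-1,1)$. Hence $\Gamma$ is defined at $\theta=0$, and there it equals $T$ times the identity.

The vector $\xi_1=\Pi u(0)$ is nonzero, because at $\theta=13/4$ there is no nonzero fixed vector in $E$. Extend it to a basis $(\xi_i)$ of $\mathcal N$. The leading principal minors of the matrix $(\xi_i\cdot\Gamma\xi_j)$ are rational in $\theta$ and nonzero at $\theta=0$. We may therefore fix $\theta$ arbitrarily near $13/4$ so that all of them are nonzero. By continuity, $M_0|_E$ still has spectral radius less than 1, and the vectors $U_t\xi_1$ are strict with the prescribed signs.

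Subtracting from each $\xi_i$ a combination of its predecessors, we arrange that $\xi_i\cdot\Gamma\xi_j=0$ for $i>j$ and $\xi_i\cdot\Gamma\xi_i\ne0$. Define the symmetric matrix
$$S=-\sum_i\frac{i}{\xi_i\cdot\Gamma\xi_i}\,\xi_i\xi_i^\top .$$
In this basis $S\Gamma$ is triangular with diagonal entries $-1,-2,\dots$, and $S\Gamma\xi_1=-\xi_1$.

The matrix $S$ need not be admissible. Since $B_\ell$ has rank 2, there is an $8\times760$ matrix $Y$ whose $8\times2$ blocks satisfy $B_\ell Y_\ell=S_{\ell\ell}/2$. Then
$$H_1=S-BY-Y^\top B^\top$$
is admissible, and $\Pi H_1\Pi=S$.

Let $M(\tau)$ be the monodromy for $H=H_0+\tau H_1$, with the same matrices $P_t$. The eigenvalue 1 of $M(0)=M_0$ is semisimple, with spectral projection $U_0\Pi$. Since $\Pi(I+H_0P_t)=\Pi$, the product rule gives
$$\Pi M'(0)U_0=\Pi H_1\sum_{t<T}P_tU_t=S\Gamma .$$
For small $\tau>0$, the eigenvalue 1 therefore splits into real simple eigenvalues $1-j\tau+o(\tau)$, $j=1,\dots,\dim\mathcal N$. The remaining eigenvalues stay in a fixed disc of radius less than 1.

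The largest eigenvalue is $\rho=1-\tau+o(\tau)$, and it has an eigenvector close to $U_0\xi_1$. The first $T$ iterates of this vector are strict with the prescribed signs, so they form an orbit of (6). Finally, a nonzero vector in $\ker H$ would be a left eigenvector of $M(\tau)$ with eigenvalue 1. Hence $H$ is invertible. □

### 3.5 Internal fixed points that attract open sets

From now on the step $\kappa$ is constant. We disregard the threshold until the end of Section 3.6.

Write $m_\ell=|x^{(\ell)}|$ and $p^{(\ell)}=x^{(\ell)}/m_\ell$. If $\hat f(p)$ is affine in each $p^{(\ell)}$, then $f=\hat f\prod_\ell m_\ell$ is multilinear. Its array consists of the values of $\hat f$ at the vertices, and
$$g_i^{(\ell)}=\hat f\big|_{p^{(\ell)}=\mathbf e_i}\ \prod_{s\ne\ell}m_s . \tag{10}$$

Take 380 layers with indices $0,1,2$. For $\nu$ near 7 put
$$Z=\begin{pmatrix}-1/\sqrt{\nu+1}&\nu/\sqrt{\nu+1}&\nu/\sqrt{\nu+1}\\0&1/\sqrt2&-1/\sqrt2\end{pmatrix}.$$
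The kernel of $Z$ is spanned by $(1,\frac1{2\nu},\frac1{2\nu})$, whose entries sum to $m^*=1+1/\nu$. Hence $z_\ell=Zp^{(\ell)}$ are affine coordinates on the simplex. For admissible $H$, let $c_H$ be the array of
$$\hat f_H=1+\tfrac12\,z\cdot Hz .$$

**Lemma 3.6** *Let $\kappa,\delta>0$. There are $\nu$ with $|\nu-7|<\delta$, an admissible $H$ with $\|H\|<\delta$, an integer $T\ge1$ and an open set $\mathcal W$ of pairs (positive array, state) with the following properties.*

1. *$\mathcal W$ is invariant under $T$ iterations of the circuit.*
2. *Every orbit starting in $\mathcal W$ converges to a fixed point with all weights positive and all $x_0^{(\ell)}>1/2$.*
3. *$\mathcal W$ contains a pair $(c_H,x^\sharp)$ such that each layer of $x^\sharp$ has zeroth weight 1 and is within $\delta$ of $(1,\frac1{14},\frac1{14})$.*

*Proof.* Put $u=Hz$. By (10), for the array $c_H$ the vector $g^{(\ell)}$ is a positive multiple of
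$$\big(1+O(\|z\|^2)\big)\mathbf 1+Z^\top u_\ell ,$$
where the error term is a scalar. With $q'=q_\ell/\sqrt{\nu+1}$ and $r'=r_\ell/\sqrt2$, we have
$$Z^\top u_\ell=(-q',\ \nu q'+r',\ \nu q'-r'). \tag{11}$$
If $u$ is strict, the unique maximizing index is 1 when $r_\ell>0$ and 2 when $r_\ell<0$. Then
$$h^{(\ell)}=\big((\nu+1)q'+|r'|,\ |r'|-r',\ |r'|+r'\big)+O(\|z\|^2),$$
and consequently
$$-Zh^{(\ell)}=\varphi(u)_\ell+O(\|z\|^2),\qquad\theta=\frac{2\nu-1}{\sqrt{2(\nu+1)}} .$$
One iteration thus sends $z_\ell$ to
$$z_\ell+\frac{\kappa}{m_\ell}\,\varphi(Hz)_\ell+O(\|z\|^2). \tag{12}$$

The function $\theta(\nu)$ is continuous and strictly increasing, and $\theta(7)=13/4$. Take $\theta$, a matrix $\tilde H$ and an orbit $u(t)$ from Lemma 3.5, with a sufficiently small tolerance. Choose $\nu$ to match $\theta$, and set $H=(m^*/\kappa)\tilde H$. When all $m_\ell=m^*$, the leading part of (12) is conjugate, by $z\mapsto\tilde Hz$, to (6) with matrix $\tilde H$.

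After division by the masses, the differences $g^{(\ell)}_i-g^{(\ell)}_0$, $i=1,2$, depend only on the array and on $z$. For $c_H$ they form an invertible linear function of $z$, by (11) and the invertibility of $H$. By the implicit function theorem, for $c$ near $c_H$ they vanish at a point $z_c$ that depends smoothly on $c$. Put $\xi=z-z_c$.

The orbit $u(t)$ prescribes a maximizing index in each layer at each time $t<T$. The corresponding $T$ branches of the circuit are smooth in $(c,m,\xi)$ and fix every point with $\xi=0$. Their composition therefore has the form
$$(m,\xi)\mapsto\big(m+O(\|\xi\|),\ M(c,m)\xi+O(\|\xi\|^2)\big), \tag{13}$$
with $M$ continuous and with uniform error terms. By Lemma 3.5, $M(c_H,m^*)$ has the simple dominant eigenvalue $\rho$, with eigenvector $\xi_*=\tilde H^{-1}u(0)$.

At each intermediate step, the prescribed entry of $g^{(\ell)}$ minus any other entry is a linear form in $\xi$ plus $O(\|\xi\|^2)$. These finitely many forms depend continuously on $(c,m)$. At $(c_H,m^*)$ they are positive on $\xi_*$.

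Write $\xi=s\xi_*+\xi'$, with $\xi'$ in the complementary invariant subspace of $M(c_H,m^*)$. Give that subspace a norm $\|\cdot\|_*$ in which this matrix has norm less than $\rho$. For small $\eta>0$, the linear forms above are positive on all nonzero vectors in the closure of the cone
$$\mathcal K=\{\xi:\|\xi'\|_*<\eta s\},$$
and $M(c_H,m^*)$ maps these vectors into $\mathcal K$.

Fix $\rho_1\in(\rho,1)$. By compactness of the section $s=1$ of the closed cone, there are $A\ge1$ and $\eta_1>0$ with the following property. Suppose $\xi\in\mathcal K$, and $s$, $\|m-m^*\mathbf 1\|$ and $\|c-c_H\|$ are all less than $\eta_1$. Then the circuit follows the prescribed branches for $T$ steps. Moreover, (13) keeps $\xi$ in $\mathcal K$, multiplies $s$ by at most $\rho_1$, and moves $m$ by at most $As$.

Hence the open set
$$\mathcal W=\Big\{\|c-c_H\|<\eta_1,\quad \xi\in\mathcal K,\quad \|m-m^*\mathbf 1\|+\frac{As}{1-\rho_1}<\eta_1\Big\}$$
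is invariant under $T$ iterations, and $\xi\to0$ along its orbits. For small $\eta_1$ this gives the first two properties. For the third, take $z=s\xi_*$ with $s>0$ small, and set $m_\ell=1/p_0^{(\ell)}$, which tends to $m^*$ as $s\to0$. □

### 3.6 Proof of Theorem 2.3

Call the 380 layers of Section 3.5 the *main* layers. To each of them we attach $Q$ auxiliary layers with indices $0,1$, so that $L=380(Q+1)$. Let $\pi_{\ell j}$ be the normalized weight of index 1 in the $j$-th auxiliary layer attached to layer $\ell$. For a large integer $N$ and parameters $v^{(\ell)}\in\mathbb R^3$, define an array by
$$\hat f=\hat f_H-\frac1{\kappa N}\sum_{\ell=1}^{380}\sum_{j=1}^Q\pi_{\ell j}\Big(v_0^{(\ell)}+\frac{v_1^{(\ell)}p_1^{(\ell)}+v_2^{(\ell)}p_2^{(\ell)}}Q\Big),\qquad\|H\|\le N^{-3}. \tag{14}$$
We will choose the parameters so that, after $N$ iterations from $\mathbf 1$, the auxiliary layers are pure and the main layers equal $x^\sharp$.

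Consider first the *formal* iteration from $\mathbf 1$, in which $K^{(\ell)}$ is replaced by $g_0^{(\ell)}$ in every layer and negative weights are not cut off. All zeroth weights remain 1. The auxiliary layers attached to a given main layer all equal $(1,y)$ for a common $y$. We suppress $\ell$ and write that main layer as $(1,x_1,x_2)$. By (10), one step is
$$\begin{aligned}y&\mapsto y-\frac1N\Big(v_0+\frac{v_1p_1+v_2p_2}Q\Big)\big(1+O(N^{-1})\big),\\ x_i&\mapsto x_i-\frac1N\,\frac{v_i\,y}{1+y}\,\big(1+O(N^{-1})\big)+O(N^{-3}),\qquad i=1,2.\end{aligned}\tag{15}$$
The constants may depend on $\kappa$ and $Q$. They are uniform in $H$, in $\nu$ near 7, and on compact sets of parameters and of states with positive masses.

Up to errors $O(N^{-2})$ per step, (15) is Euler's method on $[0,1]$ for
$$\dot y=-v_0-\frac{v_1p_1+v_2p_2}Q,\qquad\dot x_i=-\frac{v_i\,y}{1+y},\qquad y(0)=x_i(0)=1 .$$
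For $Q=\infty$, the value of $(y,x_1,x_2)$ at time 1 is
$$\mathcal E(v)=\big(1-v_0,\ 1-v_1\mathcal I(v_0),\ 1-v_2\mathcal I(v_0)\big),\qquad \mathcal I(v_0)=\int_0^1\frac{1-v_0s}{2-v_0s}\,ds .$$
Here $\mathcal I(1)=1-\log2>0$. At $v_0=1$, $v_1=v_2=13/(14\,\mathcal I(1))$, the map $\mathcal E$ is a local diffeomorphism with value $(0,\frac1{14},\frac1{14})$.

Let $\mathcal B$ be the local preimage of the closed cube of half-width $2\eta$ about this value. Take $\eta$ so small that, on $\mathcal B$, all $v_i>1/2$ and the solutions satisfy $y>-1/2$ and $x_i>0$.

Fix $Q$ so large that these inequalities persist and the time 1 value is within $\eta/2$ of $\mathcal E$ on $\mathcal B$. This choice does not depend on $\kappa$, $\epsilon$ or $\delta$. For all large $N$, the result of $N$ formal steps is then a continuous function on $\mathcal B^{380}$. It differs from $\mathcal E\times\dots\times\mathcal E$ by at most $\eta$ in each coordinate.

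Fix such an $N$. Take $\nu$, $H$, $x^\sharp$ and $\mathcal W$ from Lemma 3.6, with tolerance $\min(\eta,N^{-3})$. By Brouwer's fixed point theorem, there are parameters in $\mathcal B^{380}$ for which the formal iteration ends with all $y=0$ and with the main layers equal to $x^\sharp$.

If $N$ was taken large enough, this formal orbit is a true orbit. Indeed, by (15) each $y$ decreases by at least $1/(4N)$ per step, so $y\ge1/(4N)$ before time $N$. The main term in the decrement of $x_i$ is then at least a constant times $N^{-2}$, and it dominates the error $O(N^{-3})$. Thus all weights other than the zeroth strictly decrease. This means that index 0 is the unique maximizer in every layer. No weight becomes negative, since the final weights are nonnegative.

We now perturb the array (14) and the initial condition slightly. In (14), changing an auxiliary index from 0 to 1 strictly decreases the entry, and this persists for nearby arrays. So in each auxiliary layer index 0 is always the maximizer, and $h_1$ is bounded below by a positive constant. Finite orbit segments therefore depend continuously on the array and the initial condition, under either convention for the maximum.

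At time $N$ the auxiliary weights of index 1 are close to zero, so they vanish at time $N+1$. From then on the auxiliary layers do not change. The main layers evolve by the array obtained by setting all auxiliary indices to 0, which is close to $c_H$.

At time $N+T$, the unperturbed pair of this array and the main state lies in the open set $\mathcal W$. The same is then true for all arrays in a neighbourhood of (14) and all initial conditions in a neighbourhood $\mathcal V$ of $\mathbf 1$. By Lemma 3.6, all these orbits converge to fixed points with three positive weights in every main layer.

The entries of (14) are $1+O(N^{-1})$. Hence they are positive and satisfy $c_{\max}/c_{\min}<1+\delta$ for large $N$, and the same holds nearby.

It remains to restore the threshold. Along all the orbits considered, every zeroth weight exceeds $1/2$, so $K^{(\ell)}\ge2^{1-L}c_{\min}$. Multiplying the arrays by one large constant changes neither $h$ nor $c_{\max}/c_{\min}$, and it ensures $K^{(\ell)}>\epsilon$ throughout. The rescaled neighbourhood is the required set $\mathcal U$. □

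## 4 Discussion

The matches computed in a layer do not depend on that layer's own weights. Apart from the cutoffs, updating a single layer therefore preserves volume, while updating several at once changes volume at second order in the steps. Under condition (3) these changes have a finite total, and for a tie-free array almost every run gives an answer. With a constant step they can accumulate, and Theorem 2.3 shows that they can trap the circuit. Updating the layers in turn removes this failure without any restriction on the step size.

The counterexample uses many layers, and its arrays and neighbourhoods depend on the step. It does not contradict the good behavior reported in applications. Indeed, Theorem 2.2 shows that for a fixed generic positive array the failing set has small volume when the step is small. We do not know whether (GA) holds for circuits with few layers, in particular for $L=2$, or whether the exponent in Theorem 2.2 is optimal.

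## References

[1] D. Arathorn, *Map-Seeking Circuits in Visual Cognition*, Stanford University Press, 2002.

[2] J. P. Bailey, G. Gidel and G. Piliouras, "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent," arXiv:1907.04392.

[3] V. Carmona, E. Freire, E. Ponce and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.* 16, 689–703 (2006).

[4] Y. K. Cheung and G. Piliouras, "Chaos, extremism and optimism: volume analysis of learning in games," arXiv:2005.13996.

[5] I. Eshel and E. Akin, "Coevolutionary instability of mixed Nash solutions," *J. Math. Biol.* 18, 123–133 (1983).

[6] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras, "No-regret learning and mixed Nash equilibria: they do not mix," arXiv:2010.09514.

[7] T. Gedeon and D. Arathorn, "Convergence of map seeking circuits," *J. Math. Imaging Vision* 29 (2007). Numbering refers to the version of August 7, 2007.

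[8] S. Harker, C. Vogel and T. Gedeon, "Analysis of constrained optimization variants of the map-seeking circuit algorithm," *J. Math. Imaging Vision* 29 (2007).

[9] J. C. Harsanyi, "Oddness of the number of equilibrium points: a new proof," *Internat. J. Game Theory* 2, 235–250 (1973).

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[11] S. J. Kent, E. P. Frady, F. T. Sommer and B. A. Olshausen, "Resonator networks outperform optimization methods at solving high-dimensional vector factorization," arXiv:1906.11684.

[12] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298.
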